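# The Price of Euclidean Geometry for Private Single-Point Filters at Every Error Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**

A distance-sensitive filter accepts queries within distance $r$ of a stored set and rejects queries beyond $cr$, erring on each query with probability at most $\alpha$. Cesaretti showed that in $\ell_2^d$ the least privacy loss of a single-point filter exceeds $\ln(1/\alpha)$ by $\Theta_c(\min(d,\ln(1/\alpha)))$, and left the constants open. We determine this excess to leading order. For fixed $c>1$ and $(\varepsilon,\delta)$-privacy with $\delta\le\frac14$, on a fine grid in a large torus, it is

$$(1+o(1))\,\frac d2\ln\Big(1+\frac{4c}{(c-1)^2}\big(1-\alpha^{2/d}\big)\Big)$$

as $d\to\infty$ and $\alpha\to0$, *at any relative rate*. The lower bound holds for every mechanism and any number of stored points.

We also solve the problem with different false-negative and false-positive rates, and find the corresponding optimal space. For example, consider filters for $e^{o(d)}$ points with no false negatives and a false-positive rate that vanishes subexponentially in $d$. Their optimal size is $\log_2\frac{c^2+1}{c^2-1}+o(1)$ bits per coordinate of each point. The main tool is a dimension-dependent monotonicity formula for the heat flow that remains valid when a Gaussian kernel is confined to a thin shell.

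**Keywords and phrases** differential privacy, distance-sensitive filters, lower bounds, error exponents, isoperimetry, heat flow

## 1 Introduction

A *distance-sensitive filter* [9, 7] summarizes a set $S$ in a metric space. Given a query $y$, it should answer yes if $y$ is *near* (within $r$ of $S$) and no if $y$ is *far* (more than $cr$ from $S$). The answer to each fixed query may be wrong with probability $\alpha$. A summary that is to be published should also be differentially private (DP).

**Background.** Exact membership already requires a privacy loss of about $\ln\frac1\alpha$ [12]. Cesaretti [6] calls the remainder $\Gamma=\varepsilon^*-\ln\frac1\alpha$ of the optimal loss the *geometric cost*. For a single point in $\ell_2^d$ he proves $\Gamma=\Theta_c(\min(d,\ln\frac1\alpha))$. His upper bounds come from two mechanisms: a *ball blanket* of cost $d\ln\frac{c+1}{c-1}$ and, in high dimension, a *big ball* of cost about $\frac{4c}{(c-1)^2}\ln\frac1\alpha$. He observes that neither of his lower-bound methods can pass $\Gamma\approx\ln\frac1\alpha$. As $c\to1$, the ratio between the upper and lower bounds is unbounded.

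**The question.** An accept set can have *holes* (rejected near points) and *dust* (accepted far points). These defects are what allow the cost to stop growing with $d$. We ask how much each of them saves, for every relation between the error rates and the dimension.

**Why this is hard: exponentially small errors.** The transition between the two mechanisms takes place at $\alpha=e^{-\Theta(d)}$. The spectral test of [6] probes the accept set with a random walk. However, a Gaussian step of typical length $cr$ is shorter than $r$ with probability $e^{-\Theta_c(d)}$, so such a probe cannot see smaller error rates. One can confine the step to a thin shell, but the resulting kernels no longer form a semigroup. Moreover, the answer depends nonlinearly on $d$, so the proof has to use the dimension.

### 1.1 Our results

Throughout, $c>1$ is fixed and the universe is $\mathbb Z_N^d$ with the toroidal $\ell_2$ metric, where $r\ge d$ and $N$ is large. The formal statements are Theorems 14 and 15.

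▶ **Theorem 1** (The whole curve; informal). *Let $\alpha\le\frac1{100}$ and $\delta\le\frac14$. For sets of size at most one,*

$$\Gamma=\Big(1\pm O_c\big(\min(d,\ln\tfrac1\alpha)^{-1/5}\big)\Big)\cdot\frac d2\ln\Big(1+\frac{4c}{(c-1)^2}\big(1-\alpha^{2/d}\big)\Big).$$

*The lower bound holds for every mechanism and every set size.*

Thus the two upper bounds of [6] are the two asymptotes of one curve. Between the asymptotes both can be improved (Table 1).

**Table 1** The geometric cost at $c=2$, to leading order as $d\to\infty$ and $\Lambda=\ln\frac1\alpha\to\infty$.

| regime | lower bound [6, Thm. 26] | upper bound [6, Thm. 26] | value (Theorem 1) |
|---|---|---|---|
| $d\ll\Lambda$ | $0.14\,d$ | $1.10\,d$ | $1.10\,d$ |
| $d=\Lambda$ | $0.14\,d$ | $1.10\,d$ | $1.03\,d$ |
| $d=8\Lambda$ | $0.20\,\Lambda$ | $8.79\,\Lambda$ | $4.07\,\Lambda$ |
| $d\gg\Lambda$ | $0.67\,\Lambda$ | $8\,\Lambda$ | $8\,\Lambda$ |

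To price holes and dust separately, allow a false-negative rate $\alpha_1$ and a false-positive rate $\alpha_2$. Put $\tau_i=\sqrt{1-\alpha_i^{2/d}}$ and

$$E_c(\tau_1,\tau_2)=\frac{4c\,(\tau_1+c\tau_2)(c\tau_1+\tau_2)}{(c^2-1)^2},\qquad \Gamma_\circ=\Gamma_\circ(\alpha_1,\alpha_2)=\frac d2\ln\big(1+E_c(\tau_1,\tau_2)\big).\tag{1}$$

▶ **Theorem 2** (Two error rates; informal). *Let $0<\alpha_1,\alpha_2\le\frac1{100}$ and $\delta\le\frac14$. For sets of size at most one,*

$$\varepsilon^*=\max\Big\{\ln\frac1{\alpha_1},\ \ln\frac1{\alpha_2}+\Gamma_\circ\Big\}\pm O_c(\Gamma_\circ^{4/5}).$$

The function $\Gamma_\circ$ is symmetric, so holes and dust are worth the same. Suppressing just one of them ($\tau_1\to1$ and $\tau_2\to0$, or the reverse) gives $\Gamma_\circ\sim d\ln\frac{c^2+1}{c^2-1}$. Suppressing both gives $\Gamma_\circ\sim d\ln\frac{c+1}{c-1}$.

**Space.** The same function governs filters that need not be private.

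▶ **Theorem 3** (Space; informal). *Let $d\to\infty$, $\alpha_1,\alpha_2\to0$ and $\ln k=o(\Gamma_\circ)$, where $\alpha_1=0$ is allowed. The optimal space for $k$-sets, with free public randomness, is $(1+o(1))\,k\,(\ln\frac1{\alpha_2}+\Gamma_\circ)/\ln2$ bits.*

Taking $\alpha_1=0$ and $\alpha_2=e^{-o(d)}$ gives the rate stated in the abstract.

### 1.2 Techniques

The test-family template of [6] reduces the lower bounds to a question about two sets. Suppose that, from a random point of $G$, a step of length about $r$ leaves $A$ with probability at most $\alpha_1$. Suppose also that a step of length about $cr$ lands in $A$ with probability at most $\alpha_2$. How small can $|A|/|G|$ be? We show that concentric balls are extremal to leading order in the exponent (Theorem 10).

**Heat flow against a shell.** Let $g$ be the indicator of $G$ smoothed by a Gaussian. Let $w$ be the same indicator smoothed by a Gaussian of another variance that is confined to a shell. We show that $w$ is rarely much smaller than $g$ at points where $g$ is large (Theorem 8). We impose the confinement through a potential that solves the *backward* heat equation. Because the potential is radial, it costs only the radial component of a gradient. Where $w$ is not too small, the directions from a point to $G$ are spread out, so this component is a controlled fraction of the whole. This is where the exponent $2/d$ enters.

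**One intermediate time.** Run the heat flow from $G$ up to a suitable time between the near and far scales. The near condition prevents mass of high density from appearing outside $A$. If $A$ is small, this also prevents the mass from thinning out. At the intermediate time, most of the mass is then dense and inside $A$, which the far condition forbids.

### 1.3 Related work

The model, test families, their transfer to privacy and space, and the idea of releasing a randomly placed large ball are due to Cesaretti [6]. Our upper bounds tune and extend that construction. The main contribution here is the matching lower bound.

Goswami et al. [7] bound the space of Hamming filters without false negatives. Ingber, Courtade and Weissman [8] find the exact rate and error exponent for Euclidean similarity queries without false negatives, when the query and the data are independent Gaussians. Here, false positives must be rare for every fixed far query. Pagh and Sivertsen [11] determine the space of error-free inner product filters up to $\Theta(d)$ bits. Bai, Wu and Özgür [3] prove a dimension-dependent transportation inequality containing a factor analogous to $\tau_i$. It concerns couplings with one Gaussian marginal, whereas our two sets are arbitrary.

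Heat-flow monotonicity is a standard method [4]; see [13] for its use with Rényi divergences. The first step in the proof of Theorem 8 is a simple moment–entropy inequality in the spirit of [10]. Random ball partitions [1] and different thresholds for data and queries [2] are familiar from near-neighbour search.

### 1.4 Limitations

The matching privacy upper bound is for a single point, as in [6]. The matching space upper bound needs $\ln k=o(\Gamma_\circ)$. The leading term is determined only when $\Gamma_\circ\to\infty$, and the exponent $\frac45$ is not optimized. We treat only $\ell_2$ and make no claims about running time.

## 2 Model and the transfer lemma

Let $U=\mathbb Z_N^d\subset\mathbb T=(\mathbb R/N\mathbb Z)^d$, with the toroidal Euclidean metric and closed balls $B(x,\rho)$. We write $|\cdot|$ for cardinality in $U$, Lebesgue measure in $\mathbb T$, and length in $\mathbb R^d$. Constants in $O_c$, $\Omega_c$ and $\Theta_c$ depend only on $c$, and are uniform over compact subsets of $(1,\infty)$.

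▶ **Definition 4.** *A* mechanism *maps a set $S\subseteq U$ of size at most $k$ to a string $\Pi$, from which queries $y\in U$ are answered. Both stages may use private coins and a public random string $\mathsf R$. The mechanism is* $(\alpha_1,\alpha_2)$-correct *if, for every $S$, each near query is rejected with probability at most $\alpha_1$ and each far query is accepted with probability at most $\alpha_2$. It is* $(\varepsilon,\delta)$-DP *if, whenever $S$ and $S'$ differ by adding or removing one point, every event $\mathcal E$ determined by $(\Pi,\mathsf R)$ satisfies $\Pr_S[\mathcal E]\le e^\varepsilon\Pr_{S'}[\mathcal E]+\delta$. Its* space *is the length of $\Pi$ in a prefix-free encoding.*

This is the model of [6] with the two error rates separated. Drawing the query coins once and using them for all queries gives a random *accept set* $A\subseteq U$. It satisfies the same correctness and privacy guarantees. The next definition and lemma are from [6, Sec. 2].

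▶ **Definition 5** (Test family). *A map $A\mapsto G(A)\subseteq U$ is a* $(\beta,\omega)$-test family *at errors $(\alpha_1,\alpha_2)$ if:*

- (T1) *$\Pr[x\in G(A)]\ge1-\beta$ whenever the random set $A$ is $(\alpha_1,\alpha_2)$-correct for $\{x\}$;*
- (T2) *$|G(A)|\le\omega|A|$ for all $A\subseteq U$.*

▶ **Lemma 6** (Transfer). *Given such a family with $\beta+\delta<1$, every $(\varepsilon,\delta)$-DP, $(\alpha_1,\alpha_2)$-correct mechanism has $\varepsilon\ge\ln\frac1{\alpha_2}+\ln\frac1\omega+\ln(1-\beta-\delta)$.*

**Proof.** On input $\emptyset$ we have $\mathbb E|G(A)|\le\omega\alpha_2|U|$, so some $x$ lies in $G(A)$ with probability at most $\omega\alpha_2$. On input $\{x\}$ that event has probability at least $1-\beta$. ◀

We also need some elementary properties of (1), proved in Appendix A.

▶ **Lemma 7.** *Let $\alpha_1,\alpha_2\in[0,\frac18]$ and $\tau=\max(\tau_1,\tau_2)$.*

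1. *$E_c(\tau_1,\tau_2)=\Theta_c(\tau^2)$, and $\Gamma_\circ=\Theta_c(d\tau^2)=\Theta_c\big(\min(d,\ln\frac1{\min(\alpha_1,\alpha_2)})\big)$.*
2. *If $M\ge1$ and $\alpha_i\le\alpha_i'\le\min(1,M\alpha_i)$, then $0\le\Gamma_\circ-\Gamma_\circ(\alpha_1',\alpha_2')\le O_c(\sqrt{\Gamma_\circ\ln M})$.*
3. *Replacing $c$ by $c'$, where $|c'-c|\le\frac{c-1}2$, multiplies $\Gamma_\circ$ by $1\pm O_c(|c'-c|)$.*

## 3 A dimension-dependent heat-flow inequality

In this section $d\ge5$. Let $\gamma_t$ be the density of $N(0,tI_d)$, and put

$$a=\frac2{d-2},\qquad\kappa(q)=\frac{(q-1)^2}{4q}=\kappa(1/q).$$

Fix a measurable $G\subseteq\mathbb T$ with $|G|>0$, and regard $\mathbf 1_G$ as a periodic function on $\mathbb R^d$. Let $g_t=\gamma_t*\mathbf 1_G$, and let $\mu_t$ be the probability measure on $\mathbb T$ with density $g_t/|G|$.

▶ **Theorem 8** (Heat flow against a radial kernel). *Let $t,q,\lambda>0$, and let $\Psi:\mathbb R^d\to[0,\infty)$ be bounded, measurable and radial. Put*

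$$w=(\gamma_{qt}e^{-\Psi})*\mathbf 1_G,\qquad\psi=\int\Psi\,\gamma_{qt},\qquad K=d^a\Big(\frac{1+\lambda}{1-a}\,\kappa(q)+\lambda\Big).$$

*Then*

$$\int_{\mathbb T}\Big(\frac{(1+K)\,g_t^a}{w^a+K}\Big)^{\lambda/a}d\mu_t\le e^{\lambda\psi}.\tag{2}$$

The right side depends only on the *mean* of $\Psi$. We may therefore make $\Psi$ very large outside a shell that carries most of the Gaussian mass.

**Proof.** For $0\le s<t$ let $\Psi_s=\gamma_{q(t-s)}*\Psi$. This function is radial and nonnegative, it solves $\partial_s\Psi_s=-\frac q2\Delta\Psi_s$, and $\Psi_0(0)=\psi$. For $0<s<t$ define

$$h_s=\gamma_{qs}e^{-\Psi_s},\qquad w_s=h_s*\mathbf 1_G,\qquad\Theta_s=g_s^{1+\lambda}(w_s^a+K)^{-\lambda/a}.$$

On $(0,t)\times\mathbb T$ the functions $g_s$ and $w_s$ are smooth, with values in $(0,1]$. We show that $\int_{\mathbb T}\Theta_s$ is nonincreasing. In Steps 1–3 we drop the subscript $s$.

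*Step 1: directions are spread out.* For $y\in\mathbb T$, let $\mathbb E_y$ denote expectation over $z\in\mathbb R^d$ with density $h(z)\mathbf 1_G(y-z)/w(y)$. This density is at most $\gamma_{qs}(z)/w(y)$. Let $\phi$ be the angle between $z$ and a fixed vector $\xi\ne0$. Under $\gamma_{qs}$, the mean of $(\sin\phi)^{-(d-2)}$ is $\pi/\int_0^\pi\sin^{d-2}x\,dx$. This is at most $d$, because $\sin x\ge2x/\pi$ on $[0,\frac\pi2]$. By Jensen's inequality,

$$(\mathbb E_y\sin^2\phi)^{-1/a}\le\mathbb E_y(\sin\phi)^{-(d-2)}\le d/w(y).$$

Writing $V=(w/d)^a\in(0,1)$, we obtain

$$\mathbb E_y\big\langle\xi,z/|z|\big\rangle^2\le(1-V(y))\,|\xi|^2\qquad\text{for all }\xi\in\mathbb R^d.\tag{3}$$

*Step 2: the evolution of $w$.* The equations for $\gamma_{qs}$ and $\Psi_s$ give

$$\partial_sh-\tfrac q2\Delta h=q\operatorname{div}(h\nabla\Psi)+\tfrac q2h|\nabla\Psi|^2.$$

Indeed, both sides equal $qe^{-\Psi}\big(\gamma_{qs}\Delta\Psi+\langle\nabla\gamma_{qs},\nabla\Psi\rangle-\frac12\gamma_{qs}|\nabla\Psi|^2\big)$. Convolve with $\mathbf 1_G$ and integrate against a smooth $\varphi>0$ on $\mathbb T$:

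$$\int\varphi\,\big(\partial_sw-\tfrac q2\Delta w\big)=\int w(y)\,\mathbb E_y\Big[-q\langle\nabla\varphi(y),\nabla\Psi(z)\rangle+\tfrac q2\varphi(y)|\nabla\Psi(z)|^2\Big]dy.$$

Since $\nabla\Psi(z)$ is a multiple of $z$, completing the square bounds the bracket below by $-\frac q2\langle\nabla\varphi(y),z/|z|\rangle^2/\varphi(y)$. Apply (3) and integrate the Laplacian by parts. With $v=\nabla\ln\varphi$, the result is

$$-\int\varphi\,\partial_sw\le\frac q2\int\varphi w\,\Big(\langle v,\nabla\ln w\rangle+(1-V)|v|^2\Big).\tag{4}$$

*Step 3: a quadratic form.* Put

$$p=\frac{w^a}{w^a+K},\qquad\varphi=\frac{\lambda p\,\Theta}{w},\qquad u=(1+\lambda)\nabla\ln g,\qquad m=1+\lambda p-a(1-p)>0.$$

Then $\nabla\ln\Theta=u-\lambda p\nabla\ln w$ and $\nabla\ln p=a(1-p)\nabla\ln w$. Hence $v=\nabla\ln\varphi=u-m\nabla\ln w$. Since $\partial_sg=\frac12\Delta g$,

$$\partial_s\Theta=\frac{1+\lambda}2\,\frac\Theta g\,\Delta g-\varphi\,\partial_sw.$$

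By parts, the first term has integral

$$\frac\lambda2\int\Theta\,\Big(-\frac{|u|^2}{1+\lambda}+p\langle u,\nabla\ln w\rangle\Big).$$

Bound the second term by (4), and substitute $\nabla\ln w=(u-v)/m$. This gives

$$\frac d{ds}\int\Theta\le\frac\lambda2\int\frac{p\,\Theta}m\Big(-C_1|u|^2+(q-1)\langle u,v\rangle-qC_2|v|^2\Big),\tag{5}$$

where

$$C_1=\frac m{p(1+\lambda)}-1=\frac{(1-a)(1-p)}{(1+\lambda)p}=\frac{(1-a)K}{(1+\lambda)w^a},$$

$$C_2=1-m(1-V)=V-(m-1)(1-V)\ge V-\lambda p\ge w^a\Big(d^{-a}-\frac\lambda K\Big).$$

By the choice of $K$, we have $C_1>0$ and

$$C_1C_2\ge\frac{1-a}{1+\lambda}\,(d^{-a}K-\lambda)=\kappa(q).$$

Thus $4qC_1C_2\ge(q-1)^2$, and the quadratic form in (5) is nonpositive.

*Step 4: endpoints.* As $K>0$, the function $\Theta$ depends uniformly continuously on $(g,w)\in[0,1]^2$. When $s\uparrow t$, we have $\Psi_s\to\Psi$ boundedly and almost everywhere, so $(g_s,w_s)\to(g_t,w)$ in $L^1(\mathbb T)$. When $s\downarrow0$, continuity of $\Psi_s(z)$ at $(0,0)$ gives $\|h_s-e^{-\psi}\gamma_{qs}\|_1\to0$. So $(g_s,w_s)\to(\mathbf 1_G,e^{-\psi}\mathbf 1_G)$ in $L^1(\mathbb T)$. Therefore

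$$\int g_t^{1+\lambda}(w^a+K)^{-\lambda/a}\le|G|\,(e^{-a\psi}+K)^{-\lambda/a}\le e^{\lambda\psi}|G|\,(1+K)^{-\lambda/a},$$

which is (2). ◀

We use the theorem in the following form: a set that the radial kernel rarely reaches carries little heat of high density.

▶ **Corollary 9.** *In Theorem 8, suppose that $\lambda\psi\le1$. Let $F\subseteq\mathbb T$ satisfy $\int_Fw\le b|G|$ with $b>0$. For $\eta,\theta\in(0,1)$ put*

$$D=1-(b/\eta)^a-K(\theta^{-a}-1).$$

*Then*

$$\mu_t(F\cap\{g_t\ge\theta\})\le\eta+\exp\Big(1-\frac{\lambda D}{a(1+K)}\Big).$$

**Proof.** The part of $F$ where $w\ge bg_t/\eta$ has $\mu_t$-measure at most $\eta$. Where $w<bg_t/\eta$ and $g_t\ge\theta$, we have

$$\frac{w^a+K}{g_t^a}\le(b/\eta)^a+K\theta^{-a}=1+K-D.$$

There the integrand of (2) is at least $(1-\frac D{1+K})^{-\lambda/a}\ge\exp\frac{\lambda D}{a(1+K)}$. Apply Markov's inequality. ◀

## 4 Privacy: a lower bound for every mechanism, and a matching ball

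### 4.1 The two-shell inequality

For $\ell>0$ let $\Sigma_\ell=\{z\in\mathbb R^d:\big||z|-\ell\big|\le\ell d^{-1/4}\}$. Let $\nu_\ell$ be the law $N(0,\frac{\ell^2}dI_d)$ conditioned on $\Sigma_\ell$.

▶ **Theorem 10** (Two-shell inequality). *Let $\ell>0$ and $\alpha_1,\alpha_2\in[0,\frac18]$. Let $G,A\subseteq\mathbb T$ be measurable with $|G|>0$. Take $X$ uniform in $G$, $Z_1\sim\nu_\ell$ and $Z_2\sim\nu_{c\ell}$, independently. If*

$$\Pr[X+Z_1\notin A]\le\alpha_1\qquad\text{and}\qquad\Pr[X+Z_2\in A]\le\alpha_2,$$

*then $\ln(|A|/|G|)\ge\Gamma_\circ-O_c(\Gamma_\circ^{4/5})$.*

**Proof.** The density of $X+Z_1$ is at most $1/|G|$, so $|A|\ge\frac78|G|$. We may therefore assume that $\Gamma_\circ$ exceeds a large constant depending on $c$. Then $d=\Omega_c(\Gamma_\circ)$ is large too.

Put $t_1=\ell^2/d$ and $t_2=c^2t_1$. By concentration of the Gaussian norm, $\gamma_{t_1}$ and $\gamma_{t_2}$ have mass $e^{-\Omega(\sqrt d)}\le d^{-2}$ outside $\Sigma_\ell$ and $\Sigma_{c\ell}$, respectively. In particular,

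$$\mu_{t_1}(A)\ge\tfrac67,\qquad\mu_{t_2}(A)\le\tfrac17.\tag{6}$$

*Step 1: the intermediate time.* Let $\tau=\max(\tau_1,\tau_2)$, and set

$$\zeta=\Gamma_\circ^{-1/5},\qquad\sigma_i=\max(\tau_i-\zeta\tau,0),\qquad\tilde E=E_c(\sigma_1,\sigma_2),\qquad t=\frac{c\,(c\sigma_1+\sigma_2)}{\sigma_1+c\sigma_2}\,t_1.$$

Then

$$\frac t{t_1}-1=\frac{(c^2-1)\sigma_1}{\sigma_1+c\sigma_2},\qquad\frac{t_2}t-1=\frac{(c^2-1)\sigma_2}{c\sigma_1+\sigma_2}.$$

So $t_1\le t\le t_2$, with $t=t_i$ if $\sigma_i=0$. Substituting these expressions into $\kappa$ gives

$$\kappa(t_i/t)\,\tilde E=\sigma_i^2\qquad(i=1,2).\tag{7}$$

Each linear factor of $E_c(\tau_1,\tau_2)$ is at least $\tau$, and it loses at most $(1+c)\zeta\tau$ in passing to $\tilde E$. Hence $\tilde E=(1-O_c(\zeta))E_c(\tau_1,\tau_2)$. Set $\theta=(1+\tilde E)^{-1/a}$ and $\eta=\Gamma_\circ^{-2}$. By concavity of the logarithm,

$$(1-O_c(\zeta))\,\Gamma_\circ\le\ln\frac1\theta=\frac{d-2}2\ln(1+\tilde E)\le\Gamma_\circ.\tag{8}$$

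By (8), it suffices to derive a contradiction from

$$\theta|A|\le\eta|G|.\tag{9}$$

*Step 2: where dense mass can be.* We claim:

- (a) if $\sigma_1>0$, then $\mu_s(\{g_s\ge\theta\}\setminus A)\le2\eta$ for every $s\in[t_1,t]$;
- (b) if $\sigma_2>0$, then $\mu_t(\{g_t\ge\theta\}\cap A)\le2\eta$.

For (a) take $i=1$, $F=\mathbb T\setminus A$ and $\Sigma=\Sigma_\ell$. For (b) take $i=2$, $F=A$, $\Sigma=\Sigma_{c\ell}$ and $s=t$. Apply Corollary 9 at time $s$ with

$$q=t_i/s,\qquad\Psi=d^2\,\mathbf 1_{\mathbb R^d\setminus\Sigma},\qquad b=\alpha_i+e^{-d^2},\qquad\lambda=c_0\zeta^2,$$

where $c_0\in(0,1)$ is a small constant depending on $c$. We have $\psi\le1$, and the hypothesis of the theorem gives $\int_Fw\le b|G|$.

We now estimate $D$. Since $\kappa(q)\le\kappa(t_i/t)\le\kappa(c^2)$, we have $K\le\kappa(t_i/t)+O_c(\lambda+\frac{\ln d}d)$. By (7) and Lemma 7(1),

$$K(\theta^{-a}-1)=K\tilde E\le\sigma_i^2+O_c\Big(\lambda+\frac{\ln d}d\Big)\tau^2.$$

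Since $\frac2d\le a\le1$,

$$(b/\eta)^a\le\eta^{-a}\big(\alpha_i^{2/d}+e^{-2d}\big)\le1-\tau_i^2+O\Big(\frac{\ln\Gamma_\circ}d\Big).$$

Because $\sigma_i>0$, we have $\tau_i^2-\sigma_i^2\ge\zeta^2\tau^2$. Lemma 7(1) gives $\frac1d=O_c(\tau^2/\Gamma_\circ)$ and $\frac{\ln d}d=O_c(\frac{\ln\Gamma_\circ}{\Gamma_\circ})$. So, for $c_0$ small and $\Gamma_\circ$ large,

$$D\ge\tau^2\Big(\zeta^2-O_c\Big(\lambda+\frac{\ln\Gamma_\circ}{\Gamma_\circ}\Big)\Big)\ge\tfrac12\zeta^2\tau^2.$$

It follows that $\frac{\lambda D}{a(1+K)}=\Omega_c(\zeta^4d\tau^2)=\Omega_c(\Gamma_\circ^{1/5})$. The exponential term in Corollary 9 is thus at most $\eta$, which proves (a) and (b).

*Step 3: the mass cannot thin out.* We show that (9) implies

$$\mu_t(\{g_t\ge\theta\}\cap A)\ge\tfrac12.\tag{10}$$

If $\sigma_1=0$, then $t=t_1$, and the left side is at least $\frac67-\eta$ by (6) and (9).

Suppose that $\sigma_1>0$. Define $f$ on $[0,\infty)$ by $f(0)=f'(0)=0$ and $f''=\theta^{-1}\mathbf 1_{[\theta,2\theta]}$. Then

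$$\max(x-2\theta,0)\le f(x)\le x\,\mathbf 1[x\ge\theta].$$

Let $H(s)=|G|^{-1}\int f(g_s)$. Integrating over $A$ alone and using (6) and (9) gives $H(t_1)\ge\frac67-2\eta$.

We use the standard estimate $|\nabla\ln g_s|^2\le\frac2s\ln\frac1{g_s}$. To verify it, let $z\sim\gamma_s$ and $\xi=-\nabla\ln g_s(y)=\frac1s\mathbb E[z\mid y-z\in G]$. Jensen's inequality gives

$$e^{s|\xi|^2}\le\mathbb E\big[e^{\langle\xi,z\rangle}\mid y-z\in G\big]\le e^{s|\xi|^2/2}/g_s(y),$$

as required. Since $f'$ is Lipschitz, we may integrate by parts. For $s\in[t_1,t]$, the estimate and (8) give

$$-H'(s)=\frac1{2\theta|G|}\int_{\{\theta\le g_s\le2\theta\}}|\nabla g_s|^2\le\frac{2\Gamma_\circ}s\,\mu_s(\{\theta\le g_s\le2\theta\}).$$

The last set has $\mu_s$-measure at most $2\eta$ outside $A$, by (a), and at most $2\eta$ inside $A$, by (9). Hence

$$H(t)\ge\tfrac67-2\eta-8\eta\,\Gamma_\circ\ln(c^2)=\tfrac67-O_c(1/\Gamma_\circ).$$

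On the other hand, (a) gives $H(t)\le2\eta+\mu_t(\{g_t\ge\theta\}\cap A)$. This proves (10).

*Step 4: conclusion.* If $\sigma_2>0$, then (10) contradicts (b). If $\sigma_2=0$, then $t=t_2$, and (10) contradicts (6). ◀

### 4.2 Shell tests

▶ **Proposition 11.** *Let $r\ge d$, and let $N/r$ exceed a constant depending on $c$. Let $M\ge1$ and $\alpha_1,\alpha_2\in[0,\frac1{8M}]$. There is a $(\frac2M,\omega)$-test family at errors $(\alpha_1,\alpha_2)$ with*

$$\ln\frac1\omega\ge\Gamma_\circ-O_c\big(\Gamma_\circ^{4/5}+\sqrt{\Gamma_\circ\ln M}\big).$$

**Proof.** If $d=O_c(1)$, then $\Gamma_\circ=\Theta_c(1)$, and $G(A)=A$ suffices. Otherwise define $\ell$ and $c'$ by

$$\ell=\frac{r-\sqrt d}{1+d^{-1/4}},\qquad c'\ell=\frac{cr+2\sqrt d}{1-d^{-1/4}}.$$

Since $r\ge d$, we have $c'=c+O_c(d^{-1/4})$.

For $x\in U$, draw $x'$ uniformly from the unit cube centred at $x$. Draw $Z_1\sim\nu_\ell$ and $Z_2\sim\nu_{c'\ell}$, and let $Y_i$ be the lattice point nearest to $x'+Z_i$. Then $Y_i$ is within $\sqrt d$ of $x+Z_i$. As $N/r$ is large, nothing wraps around the torus, so $Y_1$ is always near $x$ and $Y_2$ is always far from $x$. Define

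$$G(A)=\{x\in U:\ \Pr[Y_1\notin A]\le M\alpha_1\ \text{ and }\ \Pr[Y_2\in A]\le M\alpha_2\}.$$

(T1): if $A$ is correct for $\{x\}$, the two probabilities have expectations at most $\alpha_1$ and $\alpha_2$. Apply Markov's inequality. If $\alpha_i=0$, the corresponding condition holds almost surely.

(T2): if $G(A)\neq\emptyset$, replace each point of $G(A)$ and of $A$ by its unit cube. The resulting subsets of $\mathbb T$ satisfy the hypotheses of Theorem 10 with gap $c'$ and errors $M\alpha_i$. By Lemma 7, these changes of parameters alter $\Gamma_\circ$ by $O_c(\Gamma_\circ d^{-1/4}+\sqrt{\Gamma_\circ\ln M})$. Finally, $\Gamma_\circ d^{-1/4}=O_c(\Gamma_\circ^{3/4})$. ◀

### 4.3 The ball mechanism

For $\alpha_1,\alpha_2\in[0,\frac18]$ define radii $\rho$ and $R$ by

$$\rho=\frac{(c^2-1)\,r}{2(\tau_1+c\tau_2)},\qquad R^2=\rho^2+r^2+2\rho r\tau_1=\rho^2+c^2r^2-2\rho cr\tau_2.\tag{11}$$

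The choice of $\rho$ makes the two expressions for $R^2$ agree. Substitution gives $R^2/\rho^2=1+E_c(\tau_1,\tau_2)$, so $(R/\rho)^d=e^{\Gamma_\circ}$. Both radii are $O_c(r\sqrt d)$.

▶ **Lemma 12.** *Let $o$ be uniform in $B(0,\rho)\subset\mathbb R^d$. If $|y|\le r$, then $\Pr[|o-y|>R]\le\alpha_1$. If $|y|\ge cr$, then $\Pr[|o-y|\le R]\le\alpha_2$.*

**Proof.** In each case we place the bad values of $o$ in a ball of radius $\rho\sqrt{1-\tau_i^2}=\rho\,\alpha_i^{1/d}$.

*Near.* The case $y=0$ is trivial. Let $0<|y|\le r$ and $e=-y/|y|$. If $|o-y|>R$, then $2|y|\langle o,e\rangle>R^2-\rho^2-r^2=2\rho r\tau_1$. So $\langle o,e\rangle>\rho\tau_1$, and $|o-\rho\tau_1e|^2\le\rho^2(1-\tau_1^2)$.

*Far.* Let $s=|y|\ge cr$. Since $\rho\tau_2\le cr$, the number $b=\rho\tau_2/s$ lies in $[0,1]$, and (11) gives $R^2-\rho^2\le s^2-2\rho s\tau_2$. If $|o-y|\le R$, then

$$\begin{aligned}|o-by|^2&=(1-b)|o|^2+b|o-y|^2-b(1-b)s^2\\&\le\rho^2+b(R^2-\rho^2-s^2)+b^2s^2\le\rho^2(1-\tau_2^2).\end{aligned}$$

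◀

By Lemma 7(3), the thickness of the shells is negligible, so concentric balls attain Theorem 10 up to its error term. Lemma 12 also holds on $\mathbb T$ once $N>2(\rho+R)$.

The mechanisms of [6] release at most one ball on the empty input. Their privacy calculation then needs that ball to fill at least an $\alpha$ fraction of the torus. We release a Poisson family of decoy balls instead, which works for arbitrarily large $N$.

▶ **Proposition 13** (Ball with decoys). *Let $\alpha_1,\alpha_2\in(0,\frac18]$, and let $N/(r\sqrt d)$ exceed a constant depending on $c$. For sets of size at most one, there is an $(\alpha_1,\alpha_2)$-correct, pure-DP mechanism with*

$$\varepsilon\le\max\Big\{\ln\frac2{\alpha_1},\ \ln\frac{2e}{\alpha_2}+\Gamma_\circ\Big(\frac{\alpha_1}2,\frac{\alpha_2}2\Big)\Big\}.$$

**Proof.** Take the radii (11) for errors $(\alpha_1/2,\alpha_2/2)$. Let $P$ be a Poisson process on $\mathbb T$ with intensity $\alpha_2/(2|B(0,R)|)$. The output is the set of lattice points within distance $R$ of $P$. On input $\emptyset$, draw $P$ unconditionally. On input $\{x\}$, do the same with probability $\alpha_1/2$. Otherwise, condition $P$ on the event $\mathcal E_x$ that it has exactly one point in $B(x,\rho)$.

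*Correctness.* Given $\mathcal E_x$, that point is uniform in $B(x,\rho)$, and the process is unchanged outside this ball. The Poisson points cover a fixed query with probability at most $\alpha_2/2$. By Lemma 12, the errors are at most $\frac{\alpha_1}2+\frac{\alpha_1}2$ and $\frac{\alpha_2}2+\frac{\alpha_2}2$.

*Privacy.* We have $\Pr[\mathcal E_x]=me^{-m}$, where $m=\frac{\alpha_2}2(\rho/R)^d\le1$. The law of $P$ on input $\{x\}$ has density $\frac{\alpha_1}2+(1-\frac{\alpha_1}2)\mathbf 1_{\mathcal E_x}/\Pr[\mathcal E_x]$ with respect to its law on input $\emptyset$. This density lies between $\alpha_1/2$ and $e/m$. ◀

### 4.4 The privacy theorem

▶ **Theorem 14** (Formal version of Theorems 1 and 2). *Fix $c>1$. Let $d\ge1$, $r\ge d$, $\alpha_1,\alpha_2\in(0,\frac1{100}]$ and $\delta\in[0,\frac14]$. Let $N/(r\sqrt d)$ exceed a constant depending on $c$. Put $\varepsilon_\circ=\max\{\ln\frac1{\alpha_1},\ \ln\frac1{\alpha_2}+\Gamma_\circ\}$.*

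1. *For every $k\ge1$, every $(\varepsilon,\delta)$-DP, $(\alpha_1,\alpha_2)$-correct mechanism on $(\mathbb Z_N^d,\ell_2)$ has $\varepsilon\ge\varepsilon_\circ-O_c(\Gamma_\circ^{4/5})$.*
2. *For $k=1$, some $(\alpha_1,\alpha_2)$-correct mechanism is pure DP with $\varepsilon\le\varepsilon_\circ+O_c(\Gamma_\circ^{1/2})$.*

**Proof.** Proposition 11 with $M=8$ and Lemma 6 give $\varepsilon\ge\ln\frac1{\alpha_2}+\Gamma_\circ-O_c(\Gamma_\circ^{4/5})$. Comparing the event $x\notin A$ under the inputs $\emptyset$ and $\{x\}$ gives $1-\alpha_2\le e^\varepsilon\alpha_1+\delta$, so $\varepsilon\ge\ln\frac1{\alpha_1}-1$. Part 2 follows from Proposition 13 and Lemma 7. Additive constants are absorbed because $\Gamma_\circ=\Omega_c(1)$. ◀

Theorem 1 is the case $\alpha_1=\alpha_2$, since $E_c(\tau,\tau)=4c\tau^2/(c-1)^2$.

## 5 Space bounds for all representations

▶ **Theorem 15** (Formal version of Theorem 3). *Fix $c>1$. Let $d\to\infty$ and $\alpha_1,\alpha_2\to0$, with $\alpha_1\ge0$ and $\alpha_2>0$. Let $r\ge d$, and let $N$ be large enough in terms of the other parameters, including $k$. Put $L=(\ln\frac1{\alpha_2}+\Gamma_\circ)/\ln2$.*

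1. *For every $k$, every $(\alpha_1,\alpha_2)$-correct mechanism uses at least $(1-o(1))kL$ bits in expectation on some input.*
2. *If $\ln k=o(\Gamma_\circ)$, some $(\alpha_1,\alpha_2)$-correct mechanism always uses at most $(1+o(1))kL$ bits.*

**Proof.** Note that $\Gamma_\circ\to\infty$, by Lemma 7(1).

*Lower bound.* We follow the direct-sum argument of [6, Thm. 27]. Apply Proposition 11 at errors $(\alpha_1,2\alpha_2)$ with $M=\min\{\Gamma_\circ,1/(16\max_i\alpha_i)\}$. Then $M\to\infty$, and $\ln\frac1\omega\ge(1-o(1))\Gamma_\circ$ by Lemma 7(2).

Let $S$ consist of independent uniform points $x_1,\dots,x_k\in U$. Take $N$ so large that any fixed query is within $cr$ of $S$ with probability at most $\alpha_2$. Then $\mathbb E|A|\le2\alpha_2|U|$. Moreover, conditionally on $x_i$, the set $A$ is $(\alpha_1,2\alpha_2)$-correct for $\{x_i\}$.

The event $x_i\in G(A)$ therefore has probability at least $1-\frac2M$ under the joint law of $(x_i,A)$. Under the product of the marginals it has probability at most $2\alpha_2\omega$. Data processing for relative entropy gives, in bits,

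$$I(x_i;A)\ge\Big(1-\frac2M\Big)\log_2\frac1{2\alpha_2\omega}-1\ge(1-o(1))L.$$

The $x_i$ are independent of each other, of $\mathsf R$ and of the query coins. Hence

$$\mathbb E|\Pi|\ge I(x_1,\dots,x_k;\Pi\mid\mathsf R)\ge I(x_1,\dots,x_k;A)\ge\sum_iI(x_i;A).$$

*Upper bound.* We combine a random ball partition [1] with hashed fingerprints [5]. Take the radii (11) for errors $(\alpha_1,\frac{\alpha_2}{4k})$, and put

$$n=\Big\lceil\frac{N^d}{|B(0,\rho)|}\ln\frac{4k}{\alpha_2}\Big\rceil,\qquad J=\Big\lceil\frac{2k}{\alpha_2}\cdot\frac{n\,|B(0,R)|}{N^d}\Big\rceil.$$

The public randomness consists of independent uniform centres $o_1,\dots,o_n\in\mathbb T$ and a uniformly random function $h:[n]\to[J]$. For $x\in S$, let $j(x)$ be the least $j$ with $o_j\in B(x,\rho)$. If some $j(x)$ is undefined, store a flag that makes every query accept. Otherwise store the set $\{h(j(x)):x\in S\}$. A query $y$ is then accepted when $h(j)$ is stored for some $j$ with $o_j\in B(y,R)$.

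Given that it exists, $o_{j(x)}$ is uniform in $B(x,\rho)$. By Lemma 12, near queries are rejected with probability at most $\alpha_1$. A far query $y$ can be accepted in three ways:

- The flag is stored. This has probability at most $\alpha_2/4$.
- Some $o_{j(x)}$ lies in $B(y,R)$. This has probability at most $\alpha_2/4$, by Lemma 12.
- An unselected centre in $B(y,R)$ has a stored hash value. This has probability at most $\frac kJ\cdot n|B(0,R)|/N^d\le\alpha_2/2$.

A subset of $[J]$ of size at most $k$, together with the flag, takes $k\log_2(eJ/k)+O(1)$ bits. Here

$$\ln\frac Jk\le\ln\frac1{\alpha_2}+\Gamma_\circ\Big(\alpha_1,\frac{\alpha_2}{4k}\Big)+\ln\ln\frac{4k}{\alpha_2}+O(1).$$

When $\ln k=o(\Gamma_\circ)$, Lemma 7(2) shows that the right side is $(1+o(1))L\ln2$. ◀

## 6 Discussion

**Relation to partitions.** Partition-based filters have geometric cost at least $d\ln\frac{c+1}{c-1}$ [6, Sec. 6]. For equal error rates, (1) can be written as

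$$\Gamma_\circ=d\ln\frac{c+1}{c-1}+\frac d2\ln\Big(1-\frac{4c}{(c+1)^2}\,\alpha^{2/d}\Big).$$

The second term is the saving from holes and dust. In the setting of Theorem 14 with $k=1$, $d\to\infty$ and $\alpha\to0$, the partition bound is therefore the true leading term exactly when $\alpha^{1/d}\to0$.

**The $2\ln(1/\alpha)$ barrier.** When $d\gg\ln\frac1\alpha\to\infty$, Theorem 14 gives $\varepsilon^*\sim(\frac{c+1}{c-1})^2\ln\frac1\alpha$ for a single point. At $c=2$ the ratio $\varepsilon^*/\ln\frac1\alpha$ tends to $9$, the upper end of the interval $[\frac53,9]$ left open in [6]. In particular, the value of about $8$ reported there from numerical tuning cannot persist as $\alpha\to0$.

**Open problems.** We do not know the true order of the second term in Theorem 14. Nor do we know whether, in a fixed dimension, mixtures of concentric radial sets are exactly optimal. Finally, Steps 1 and 2 of Theorem 8 use rotation invariance. Finding the curve at $\alpha=e^{-\Theta(d)}$ in other norms would require a substitute for them.

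## A Proof of Lemma 7

*Part 1.* Both linear factors in (1) lie between $\tau$ and $(1+c)\tau$, so $E_c=\Theta_c(\tau^2)$. Since $\tau\le1$, also $\ln(1+E_c)=\Theta_c(\tau^2)$. Finally, $\tau^2=1-e^{-x}=\Theta(\min(1,x))$, where $x=\frac2d\ln\frac1{\min(\alpha_1,\alpha_2)}\in(0,\infty]$.

*Part 2.* Let $\tau_i'$ correspond to $\alpha_i'$. Then

$$0\le\tau_i^2-\tau_i'^2=(\alpha_i')^{2/d}-\alpha_i^{2/d}\le1-M^{-2/d}\le\frac{2\ln M}d.$$

Hence $0\le\tau_i-\tau_i'\le\sqrt{2\ln M/d}$. On $[0,\tau]^2$ the partial derivatives of $E_c$ are nonnegative and $O_c(\tau)$. So $\Gamma_\circ$ decreases, by at most $O_c(\tau\sqrt{d\ln M})=O_c(\sqrt{\Gamma_\circ\ln M})$.

*Part 3.* The derivative of $\ln E_c$ in $c$ has absolute value at most $\frac3c+\frac{4c}{c^2-1}$. The derivative of $\ln\ln(1+E)$ with respect to $\ln E$ lies in $(0,1)$. Thus $\ln\Gamma_\circ$ is locally Lipschitz in $c$, uniformly in the other parameters. ◀
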